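\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{rem}[theo]{Remark}
\newtheorem*{assum}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ep}{\varepsilon}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Sharp solvability thresholds for a class of monotone flows of forward-backward stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flows of forward-backward SDEs with Lipschitz coefficients are well-posed on short time-intervals. We determine how far this extends for flows with forward drift $b_s-Y^s_s$, additive noise, and random terminal maps that differ from the identity by $\ep$-Lipschitz maps, $0<\ep\le1$. With zero generator, the flow is uniquely solvable for $T<2\exp(2/\ep^2-1/2)-1$, and its $N$-step discretizations are uniquely solvable on every horizon if $N\ep^2\le1$. If the generator is instead an $\ep$-Lipschitz perturbation of the identity in the state variable, the flow is uniquely solvable on every horizon when $\ep\le1/\sqrt2$. In state dimension at least two, all three thresholds are sharp. Beyond each of them, we construct symmetric linear random coefficients for which existence fails, and others for which uniqueness fails.
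\end{abstract}

\section{Introduction}

In this paper, we ask how far the restriction to short time-intervals can be relaxed in Hamaguchi's theory~\cite{Ham} of flows of forward-backward stochastic differential equations (SDEs). We answer this question for two classes of systems of the form
\begin{equation}\label{flow}
\begin{cases}
dX_s=(b_s-Y^s_s)\,ds+\sigma_s\,dW_s,\ s\in[0,T],\\
dY^t_s=-F(t,s,X_s)\,ds+Z^t_s\,dW_s,\ s\in[t,T],\\
X_0=x,\ Y^t_T=G(t,X_T),\ t\in[0,T].
\end{cases}
\end{equation}
Here $X$ and $Y^t$ take values in $\R^n$, the processes $b$ and $\sigma$ are given, and $F$ and $G$ are random functions. There is one backward SDE (BSDE) for each $t$, and the forward equation sees only the diagonal $Y^s_s$.

The system comes from a basic time-inconsistent control problem. Suppose that the state satisfies $dX_s=(b_s+u_s)\,ds+\sigma_s\,dW_s$, and that at time $t$ the controller evaluates $u$ by
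\begin{equation*}
\E_t\left[\int^T_t\Bigl(\frac12|u_s|^2+f(t,s,X_s)\Bigr)ds+g(t,X_T)\right].
\end{equation*}
The first-order condition for an open-loop equilibrium is formally $u_t=-Y^t_t$, with $F=\nabla_xf$ and $G=\nabla_xg$; see \cite{HJZ12,HJZ17,Ham}. Convex costs make $F$ and $G$ monotone. If they do not depend on $t$, then (\ref{flow}) is a classical monotone forward-backward SDE. For such equations, the method of continuation of Hu and Peng~\cite{HP} and Peng and Wu~\cite{PW} gives well-posedness on every time-interval.

For flows with general random Lipschitz coefficients, Hamaguchi~\cite{Ham} proved well-posedness, stability and convergence of discretized flows when $T$ is small, and posed the problem of longer intervals. Hu, Jin and Zhou~\cite{HJZ12,HJZ17} solved linear flows with a scalar state, and Ni, Zhang and Krstic~\cite{NZK} gave Riccati-type criteria in discrete time. Li, Wang and Yong~\cite{LWY} solved deterministic forward-backward Volterra equations on arbitrary intervals under a non-local monotonicity condition. Feedback equilibria lead to different equations; see \cite{WY,HJB1} for solvability results and \cite{HJB2,Inf} for recent results that include obstructions. For deterministic linear-quadratic games, examples without existence or uniqueness of open-loop equilibria go back to Eisele~\cite{Eis}. Thus the mere possibility of ill-posedness is not our point. Our aim is to find exactly where it begins. To our knowledge, such thresholds have not been determined for (\ref{flow}).

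We measure the time-inconsistency by a number $\ep\in(0,1]$, and assume that $x\mapsto G(t,x)-x$ is $\ep$-Lipschitz. For $G=\nabla_xg$, this means that $(1-\ep)I\le\nabla_x^2g\le(1+\ep)I$. Throughout, we also impose the integrability and the continuity in $t$ required in \cite{Ham}.

Our first result concerns the case $F=0$. The flow is uniquely solvable whenever $T$ is less than
\begin{equation}\label{Tstar}
T_*(\ep):=2\exp\Bigl(\frac{2}{\ep^2}-\frac12\Bigr)-1.
\end{equation}
If $n\ge2$, both existence and uniqueness can fail for every $T>T_*(\ep)$ (Theorems~\ref{thm below} and~\ref{thm above}). Hence an arbitrarily small time-inconsistency can destroy global solvability, but only after an exponentially long time. The examples are linear, and their randomness is essential (Remark~\ref{rem noise}).

Our second result concerns the discretized flows of \cite{Ham}, again with $F=0$. They converge for all $T<T_*(\ep)$. For $n\ge2$, unique solvability holds for all coefficients in our class, all horizons and all partitions into $N$ intervals if and only if $N\ep^2\le1$ (Theorems~\ref{thm disc} and~\ref{thm disc sharp}).

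Our third result concerns running costs. Assume that $x\mapsto F(t,s,x)-x$ is $\ep$-Lipschitz as well. For $n\ge2$, unique solvability holds for all such coefficients and all horizons if and only if $\ep\le1/\sqrt2$ (Theorems~\ref{thm run} and~\ref{thm run sharp}). The critical condition number $(1+\ep)/(1-\ep)$ is therefore $3+2\sqrt2$.

The positive results follow from $L^2$-estimates for the time-consistent problem. To show that they are sharp, we construct almost extremal planar processes whose moduli are essentially deterministic. An $L^2$-relation then becomes a pointwise one, from which the coefficients can be read off. Two familiar ideas enter here. Building a destabilizing perturbation from an extremal input is standard for stability radii; see Hinrichsen and Pritchard~\cite{HiP}. Tangential moves with a deterministic radius appear in the games of Kohn and Serfaty~\cite{KS} and in the work of Fernholz, Karatzas and Ruf~\cite{FKR} and Larsson and Ruf~\cite{LR} on arbitrage horizons.

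Section~\ref{sec terminal} fixes the notations and identifies the critical horizon. Section~\ref{sec disc} treats discretized flows, and Section~\ref{sec run} treats running costs. Section~\ref{sec remarks} lists the questions that we leave open.

\section{The critical horizon}\label{sec terminal}

\subsection{Notations}

Let $W$ be a Brownian motion of any dimension $d\ge1$, with augmented filtration $\mathbb{F}=(\cF_t)_{t\ge0}$, and let $\E_t:=\E[\,\cdot\,|\cF_t]$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2:=L^2(\Omega,\cF_T;\R^n)$, and $\|\cdot\|_\infty$ for the essential supremum. The space of progressively measurable processes $h$ with $\int^T_0\|h_t\|^2dt<\infty$ is denoted by $L^2_\mathbb{F}$. By \emph{data} we mean $x\in\R^n$ together with $b,\sigma\in L^2_\mathbb{F}$, valued in $\R^n$ and $\R^{n\times d}$. We put
\begin{equation*}
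\eta:=x+\int^T_0b_s\,ds+\int^T_0\sigma_s\,dW_s,\qquad\tau(t):=1+T-t.
\end{equation*}
Fix $\ep\in(0,1]$. We always assume (H1) and (H2) below, together with one of (T$_\ep$) and (R$_\ep$).

\begin{assum}\leavevmode
\begin{description}
\item[(H1)] For each $t$, the map $F(t,\cdot,\cdot)$ is progressively measurable on $[t,T]$ and $G(t,\cdot)$ is $\mathcal{B}(\R^n)\otimes\cF_T$-measurable. Moreover,
\[
\sup_{t\in[0,T]}\E\Bigl[|G(t,0)|^2+\Bigl(\int^T_t|F(t,s,0)|\,ds\Bigr)^2\Bigr]<\infty.
\]
\item[(H2)] For some increasing function $\rho$ with $\rho(0+)=\rho(0)=0$, and for all values of the arguments,
\[
|F(t,s,x)-F(t',s,x)|+|G(t,x)-G(t',x)|\le\rho(|t-t'|)(1+|x|).
\]
\item[(T$_\ep$)] $F=0$, and $x\mapsto G(t,x)-x$ is $\ep$-Lipschitz for all $(t,\omega)$.
\item[(R$_\ep$)] Both $x\mapsto F(t,s,x)-x$ and $x\mapsto G(t,x)-x$ are $\ep$-Lipschitz for all $(t,s,\omega)$.
\end{description}
\end{assum}

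These conditions imply (A1)--(A4) of \cite{Ham}. Let $X$ be a continuous adapted process with $\E[\sup_s|X_s|^2]<\infty$. The BSDEs in (\ref{flow}) determine $(Y^t,Z^t)$ uniquely, and their diagonal is
\begin{equation}\label{diag}
\cY_t[X]:=\E_t\Bigl[G(t,X_T)+\int^T_tF(t,s,X_s)\,ds\Bigr].
\end{equation}
This family is bounded in $L^2$. By \cite[Lemma 2.4]{Ham} it has a progressively measurable version, which we always use. The notion of solution in \cite{Ham} can therefore be stated in terms of $X$ alone.

\begin{defi}\label{def sol}
A process $X$ as above is an \emph{equilibrium solution} of (\ref{flow}) if $X_0=x$ and $dX_s=(b_s-\cY_s[X])\,ds+\sigma_s\,dW_s$.
\end{defi}

We call the coefficients \emph{symmetric linear} if $F(t,s,\cdot)$ and $G(t,\cdot)$ are given by symmetric random matrices that are Lipschitz in $t$, uniformly in $(s,\omega)$. Under (T$_\ep$) or (R$_\ep$), they are then gradients of convex quadratic costs.

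Our examples are constructed in $\R^2$, which we identify with $\mathbb{C}$ equipped with the inner product $\mathrm{Re}(z\bar w)$. For $\mu\in\mathbb{C}$, the real-linear map $z\mapsto z+\mu\bar z$ is symmetric, with eigenvalues $1\pm|\mu|$. The examples extend to $n>2$ by leaving the other coordinates unperturbed.

\subsection{Solvability and stability below the critical horizon}

Suppose that (T$_\ep$) holds, and put $H(t,x):=G(t,x)-x$. Define an operator on $L^2$ by
\begin{equation*}
K\zeta:=\zeta+\int^T_0\E_t[\zeta]\,dt.
\end{equation*}
Since $\cY[X]$ depends only on $X_T$, the map $X\mapsto\zeta=X_T$ is a bijection from the equilibrium solutions onto the solutions $\zeta\in L^2$ of
\begin{equation}\label{terminal eq}
K\zeta+\int^T_0\E_t[H(t,\zeta)]\,dt=\eta.
\end{equation}
If $\zeta=c+\int^T_0z_s\,dW_s$, integration by parts gives
\begin{equation}\label{multiplier}
K\zeta=\tau(0)c+\int^T_0\tau(s)z_s\,dW_s.
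\end{equation}
Thus $K$ is self-adjoint and invertible, and $K^{-1}$ has norm at most one. Since $1/\tau(s)=1-\int^T_s\tau(t)^{-2}dt$, we also have
\begin{equation}\label{Linfty}
K^{-1}\zeta=\zeta-\int^T_0\frac{\E_t[\zeta]}{\tau(t)^2}\,dt,\qquad\|K^{-1}\zeta\|_\infty\le2\|\zeta\|_\infty.
\end{equation}
Put $w(t):=\max\{\tau(t),2\}$ and
\begin{equation*}
\Lambda(T):=\int^T_0\frac{dt}{2w(t)}=
\begin{cases}
T/4&\text{if }T\le1,\\
\frac14+\frac12\log\frac{1+T}{2}&\text{if }T\ge1.
\end{cases}
\end{equation*}
This function is strictly increasing, and $\ep^2\Lambda(T_*(\ep))=1$.

\begin{lemm}\label{lem key}
For every $h\in L^2_\mathbb{F}$, it holds that
\[
\Bigl\|K^{-1}\int^T_0h_t\,dt\Bigr\|\le\sqrt{\Lambda(T)}\sup_{t\in[0,T]}\|h_t\|.
\]
\end{lemm}

\begin{proof}
Let $\psi\in L^2$ and $\varphi(t):=\|\E_t[\psi]\|$. By (\ref{multiplier}) and integration by parts,
\[
\|K\psi\|^2=\tau(0)^2\varphi(0)^2+\int^T_0\tau^2\,d(\varphi^2)=\varphi(T)^2+2\int^T_0\tau\varphi^2\,dt.
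\]
Since $\varphi\le\varphi(T)$ and $2\int^T_0(w-\tau)\,dt\le1$, the right hand side is at least $2\int^T_0w\varphi^2\,dt$. The Cauchy--Schwarz inequality yields $\int^T_0\varphi\,dt\le\sqrt{\Lambda(T)}\|K\psi\|$.

Now let $\zeta:=K^{-1}\int^T_0h_t\,dt$, and take $\psi:=K^{-1}\zeta$. Since $h$ is adapted,
\[
\|\zeta\|^2=\int^T_0\langle\E_t[\psi],h_t\rangle\,dt\le\sqrt{\Lambda(T)}\,\|\zeta\|\sup_t\|h_t\|.\qedhere
\]
\end{proof}

\begin{theo}\label{thm below}
Suppose that (H1), (H2) and (T$_\ep$) hold, and let $T<T_*(\ep)$. Then (\ref{flow}) has a unique equilibrium solution for all data. The solutions for two sets of data satisfy
\[
\|X^1_T-X^2_T\|\le\frac{\|\eta^1-\eta^2\|}{1-\ep\sqrt{\Lambda(T)}}.
\]
\end{theo}

\begin{proof}
Equation (\ref{terminal eq}) says that $\zeta$ is a fixed point of
\[
\Phi(\zeta):=K^{-1}\eta-K^{-1}\int^T_0\E_t[H(t,\zeta)]\,dt.
\]
By Lemma~\ref{lem key}, $\Phi$ is a contraction on $L^2$ with constant $\ep\sqrt{\Lambda(T)}<1$. Both assertions follow.
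\end{proof}

\subsection{Ill-posedness beyond the critical horizon}

Let $\Pi$ be a partition $0=t_0<\dots<t_N=T$. We write $\Delta_k:=t_k-t_{k-1}$, $\tau_k:=\tau(t_k)$ and $I_k:=[t_{k-1},t_k)$, with $T$ added to $I_N$. When $\Delta_N\ge1$, we define
\begin{equation*}
r_k:=\frac{1}{\tau_{k-1}+\tau_k}\quad(1\le k<N),\qquad r_N:=\frac{\Delta_N}{\tau_{N-1}^2},
\end{equation*}
and
\begin{equation}\label{LambdaPi}
\Lambda_\Pi:=\sum^N_{k=1}\Delta_kr_k=\sum^{N-1}_{k=1}\frac{\tau_{k-1}-\tau_k}{\tau_{k-1}+\tau_k}+\Bigl(1-\frac1{\tau_{N-1}}\Bigr)^2.
\end{equation}
Since $\tau_{N-1}\ge2$, we have $r_N\ge1/(2\tau_{N-1})$, and hence $0<r_1<\dots<r_N$. By telescoping,
\begin{equation}\label{telescope}
\sum^N_{l=k}\frac{\Delta_l}{r_l}=\tau_{k-1}^2,\qquad k=1,\dots,N.
\end{equation}
For $n=2$ and a bounded $\mathcal{B}([0,T])\otimes\cF_T$-measurable function $\mu$ with values in $\mathbb{C}$, put
\[
\mathcal{A}_\mu\zeta:=K\zeta+\int^T_0\E_t[\mu_t\bar\zeta]\,dt.
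\]
When $G(t,z)=z+\mu_t\bar z$, equation (\ref{terminal eq}) reads $\mathcal{A}_\mu\zeta=\eta$.

\begin{lemm}\label{lem example}
Suppose that $\Delta_N\ge1$ and $\ep^2\Lambda_\Pi>1$. Then there exist $\mu^1,\mu^2$ with $|\mu^1|,|\mu^2|\le\ep$, and a bounded random variable $\psi$ with $\E[\psi]\ne0$, such that
\begin{enumerate}
\item the range of $\mathcal{A}_{\mu^1}$ is orthogonal to $\psi$;
\item $\mathcal{A}_{\mu^2}$ has a nontrivial kernel.
\end{enumerate}
The functions $\mu^1,\mu^2$ can be chosen constant in $t$ on each $I_k$. Alternatively, they can be chosen smooth in $t$, with derivatives bounded uniformly in $\omega$.
\end{lemm}

\begin{proof}
Let $0<\delta<\frac12\min_k\Delta_k$. In this proof, $O(\delta)$ denotes a random variable bounded by $C\delta$, where $C$ depends only on $\Pi$.

\emph{Step 1: a martingale that moves orthogonally to its running integral.}
We construct finitely-valued, $\cF_{t_{k-1}}$-measurable random variables $\psi_k$ with $|\psi_k|=r_k$. Put $\psi_0:=0$, $r_0:=0$ and $\psi_1:=r_1$. Given $\psi_1,\dots,\psi_k$ with $k<N$, choose a unit vector $v$, as a function of these variables, that is orthogonal to
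\[
S_k:=\sum^k_{l=1}\Delta_l\psi_l.
\]
Since $r_k<r_{k+1}$, the line $\psi_k+\R v$ meets the circle $\{|z|=r_{k+1}\}$ at two points $\psi_k+\lambda_+v$ and $\psi_k-\lambda_-v$, with $\lambda_\pm>0$. Let $\psi_{k+1}$ be the first point with conditional probability $\lambda_-/(\lambda_++\lambda_-)$, and the second point otherwise. We make this choice with a uniform random variable that is a function of $W_{t_k}-W_{t_k-\delta}$.

The differences $\xi_k:=\psi_k-\psi_{k-1}$ then satisfy $\E_{t_k-\delta}[\xi_{k+1}]=0$, and $\xi_{k+1}$ is pointwise orthogonal to $S_k$. Put $\psi:=\psi_N$. We have $\E[\psi]=r_1\ne0$ and
\begin{equation}\label{window}
\E_t[\psi]=\psi_k\ \text{ for }t\in[t_{k-1},t_k-\delta],\qquad K\xi_k=\tau_{k-1}\xi_k+O(\delta).
\end{equation}

\emph{Step 2: the transformed martingale also has a deterministic modulus.}
Let $m_k:=\sum_{l\le k}\tau_{l-1}\xi_l$ and $m:=m_N$. Summation by parts gives
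\[
m_k=S_k+\tau_k\psi_k,\qquad m_{k+1}=S_k+\tau_k\psi_{k+1}.
\]
By orthogonality, $|m_{k+1}|^2-|m_k|^2=\tau_k^2(r_{k+1}^2-r_k^2)$. Hence (\ref{telescope}) yields
\begin{equation}\label{modulus}
|m|^2=\sum^N_{k=1}\tau_{k-1}^2(r_k^2-r_{k-1}^2)=\sum^N_{l=1}\Delta_lr_l=\Lambda_\Pi.
\end{equation}
By (\ref{window}) and (\ref{telescope}), we also have
\begin{equation}\label{Kpsi}
K\psi=m+O(\delta),\qquad Km=\sum^N_{k=1}\tau_{k-1}^2\xi_k+O(\delta)=\sum^N_{l=1}\Delta_l\frac{\psi_l}{r_l}+O(\delta).
\end{equation}

\emph{Step 3: the coefficients.}
For the piecewise constant version, let $\chi\equiv1$. For the smooth version, let $\chi\colon[0,T]\to[0,1]$ be smooth, equal to zero near each $t_k$, and equal to one at distance at least $\delta$ from $\Pi$. Define an adapted process by $a_t:=\chi(t)\psi_k/r_k$ for $t\in I_k$. Then $|a_t|\le1$. By (\ref{window}), (\ref{Kpsi}) and (\ref{Linfty}),
\[
\Theta:=\int^T_0a_t\,\overline{\E_t[\psi]}\,dt=\Lambda_\Pi+O(\delta),\qquad\zeta_0:=K^{-1}\int^T_0a_t\,dt=m+O(\delta).
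\]
Put
\[
\mu^1_t:=-\frac{a_t\,K\psi}{\Theta},\qquad\mu^2_t:=-\frac{a_t}{\overline{\zeta_0}}.
\]
By (\ref{modulus}), both are bounded by $\Lambda_\Pi^{-1/2}+C\delta$, which is less than $\ep$ for small $\delta$. We set them equal to zero on the null set where this bound fails. They depend on $t$ only through $a_t$, so they have the required regularity.

For every $\zeta\in L^2$,
\[
\langle\psi,\mathcal{A}_{\mu^1}\zeta\rangle=\Bigl\langle K\psi+\int^T_0\mu^1_t\,\overline{\E_t[\psi]}\,dt,\ \zeta\Bigr\rangle=0,
\]
which proves (i). Finally, $\zeta_0\ne0$ and $\mathcal{A}_{\mu^2}\zeta_0=K\zeta_0-\int^T_0a_t\,dt=0$, which proves (ii).
\end{proof}

\begin{theo}\label{thm above}
Let $n\ge2$ and $T>T_*(\ep)$. There exist symmetric linear coefficients $G^1$ and $G^2$ satisfying (H1), (H2) and (T$_\ep$) with the following properties.
\begin{enumerate}
\item For $G=G^1$ and any $b,\sigma$, the flow (\ref{flow}) has no equilibrium solution unless $x$ lies in an affine hyperplane determined by $b$ and $\sigma$.
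\item For $G=G^2$ and zero data, the flow has infinitely many equilibrium solutions.
\end{enumerate}
\end{theo}

\begin{proof}
Note that $T>1$. For $N\ge2$, define $\Pi$ by $\tau_k=2Q^{N-1-k}$ for $0\le k\le N-1$, where $Q:=((1+T)/2)^{1/(N-1)}$. Then $\Delta_N=1$ and
\[
\Lambda_\Pi=(N-1)\frac{Q-1}{Q+1}+\frac14\longrightarrow\Lambda(T)>\ep^{-2}\qquad(N\to\infty).
\]
For large $N$, take the smooth functions of Lemma~\ref{lem example} and put $G^j(t,z):=z+\mu^j_t\bar z$. If a solution exists for $G^1$, then $\langle\psi,\eta\rangle=0$. Since $\E[\psi]\ne0$, this is a nontrivial affine condition on $x$. For $G^2$ and zero data, every element of the kernel of $\mathcal{A}_{\mu^2}$ gives a solution.
\end{proof}

\begin{rem}\label{rem noise}
These examples cannot be made deterministic. If $G(t,x)=M_tx$ with deterministic, continuous, positive semidefinite matrices $M_t$, then
\[
\Bigl\langle\zeta,\int^T_0\E_t[M_t\zeta]\,dt\Bigr\rangle=\int^T_0\langle\E_t[\zeta],M_t\E_t[\zeta]\rangle\,dt\ge0.
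\]
By the Lax--Milgram theorem, (\ref{terminal eq}) is then uniquely solvable for every $T$ and all data. On the other hand, Theorem~\ref{thm above}(i) allows any $\sigma$, so non-degenerate additive noise does not restore existence.
\end{rem}

\begin{rem}
Let $F=0$ and $G=\nabla_xg$ with $\lambda I\le\nabla_x^2g\le LI$, where $0\le\lambda<L$. Rescaling time by $(L+\lambda)/2$ shows that, for $n\ge2$, the critical horizon of this class is
\[
\frac{2}{L+\lambda}\,T_*\Bigl(\frac{L-\lambda}{L+\lambda}\Bigr).
\]
For convex terminal costs with $L$-Lipschitz gradient, it equals $(4e^{3/2}-2)/L\approx15.9/L$.
\end{rem}

\section{Discretized flows}\label{sec disc}

In this section we assume (T$_\ep$). For a partition $\Pi$ with mesh $\|\Pi\|$, put $\pi(t):=t_{k-1}$ for $t\in I_k$. The discretization of \cite[Section 3]{Ham} keeps only the BSDEs with parameters $t_0,\dots,t_{N-1}$. In our setting it takes the following form.

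\begin{defi}
A \emph{$\Pi$-equilibrium solution} is defined as in Definition~\ref{def sol}, with $\cY_t[X]$ replaced by $\cY^\Pi_t[X]:=\E_t[G(\pi(t),X_T)]$.
\end{defi}

As before, such solutions correspond bijectively to the solutions of
\begin{equation}\label{disc eq}
K\zeta+\int^T_0\E_t[H(\pi(t),\zeta)]\,dt=\eta.
\end{equation}
When $G=\nabla_xg$, this is the first-order condition for an open-loop Nash equilibrium of $N$ players. Player $k$ chooses the control on $I_k$ and pays $\E[\frac12\int_{I_k}|u_t|^2dt+g(t_{k-1},X_T)]$.

\begin{lemm}\label{lem disc}
Let $\alpha_1,\dots,\alpha_N>0$ satisfy $\sum^N_{l=k}\Delta_l^2/\alpha_l\le\tau_{k-1}^2$ for $k=1,\dots,N$. Then, for all $h_1,\dots,h_N\in L^2$,
\[
\Bigl\|K^{-1}\sum^N_{k=1}\int_{I_k}\E_t[h_k]\,dt\Bigr\|^2\le\sum^N_{k=1}\alpha_k\|h_k\|^2.
\]
\end{lemm}

\begin{proof}
Let $\ell_k(s)$ be the length of $I_k\cap[s,T]$. The function $(\sum_k\ell_k^2/\alpha_k)^{1/2}$ is convex on each interval of $\Pi$, and it is at most $\tau$ at the points of $\Pi$. Since $\tau$ is affine, $\sum_k\ell_k^2/\alpha_k\le\tau^2$ on $[0,T]$.

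Write $h_k=c_k+\int^T_0z^k_s\,dW_s$. By (\ref{multiplier}), the random variable to be estimated equals
\[
\sum_k\frac{\ell_k(0)}{\tau(0)}c_k+\int^T_0\sum_k\frac{\ell_k(s)}{\tau(s)}z^k_s\,dW_s.
\]
The claim follows from It\^o's isometry and the Cauchy--Schwarz inequality with weights $\alpha_k$.
\end{proof}

\begin{theo}\label{thm disc}
Suppose that (H1), (H2) and (T$_\ep$) hold. There is a unique $\Pi$-equilibrium solution $X^\Pi$ for all data in each of the following cases:
\begin{enumerate}
\item $T<T_*(\ep)$;
\item $N\ep^2\le1$, with $T$ arbitrary;
\item $\Delta_N\ge1$ and $\ep^2\Lambda_\Pi<1$.
\end{enumerate}
In case (i), the equilibrium solution $X$ satisfies
\begin{equation}\label{rate}
\sup_{t\in[0,T]}\bigl\|\cY^\Pi_t[X^\Pi]-\cY_t[X]\bigr\|\le\frac{1+\sqrt{\Lambda(T)}}{1-\ep\sqrt{\Lambda(T)}}\,(1+\|X_T\|)\,\rho(\|\Pi\|),
\end{equation}
and $\|\sup_t|X^\Pi_t-X_t|\|$ is at most $T$ times the right hand side.
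\end{theo}

\begin{proof}
Write (\ref{disc eq}) as a fixed point equation, as in Theorem~\ref{thm below}. In case (i), the map is a contraction by Lemma~\ref{lem key}. For any weights as in Lemma~\ref{lem disc}, its Lipschitz constant is also at most $\ep(\sum_k\alpha_k)^{1/2}$.

In case (ii), take $\alpha_k:=T^2/(1+T)^2<1$. These weights are admissible because
\[
\sum^N_{l=k}\Delta_l^2\le(T-t_{k-1})^2\le\frac{T^2}{(1+T)^2}\,\tau_{k-1}^2.
\]
In case (iii), take $\alpha_k:=\Delta_kr_k$, which is admissible by (\ref{telescope}). In both cases we obtain a contraction.

To prove (\ref{rate}), put $D:=\|X^\Pi_T-X_T\|$ and $c:=(1+\|X_T\|)\rho(\|\Pi\|)$. Subtracting (\ref{terminal eq}) from (\ref{disc eq}) and applying Lemma~\ref{lem key}, we get $D\le\sqrt{\Lambda(T)}(\ep D+c)$. The left hand side of (\ref{rate}) is at most $(1+\ep)D+c$, and (\ref{rate}) follows. Integration in time gives the last assertion.
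\end{proof}

\begin{theo}\label{thm disc sharp}
Let $n\ge2$. If $\Delta_N\ge1$ and $\ep^2\Lambda_\Pi>1$, then the conclusions of Theorem~\ref{thm above} hold for $\Pi$-equilibrium solutions. If $N\ep^2>1$, such a partition into $N$ intervals exists for every sufficiently large $T$.
\end{theo}

\begin{proof}
Take the piecewise constant functions $\mu^j$ of Lemma~\ref{lem example}. Let $\tilde\mu^j$ be the piecewise affine interpolation of $\mu^j_{t_0},\dots,\mu^j_{t_N}$, and put $G^j(t,z):=z+\tilde\mu^j_t\bar z$. These coefficients are symmetric linear and satisfy (H1), (H2) and (T$_\ep$). Equation (\ref{disc eq}) becomes $\mathcal{A}_{\mu^j}\zeta=\eta$, so the first assertion follows as in Theorem~\ref{thm above}.

For the second, let $Q:=(1+T)^{1/N}\ge2$ and $\tau_k:=Q^{N-k}$. Then $\Delta_N\ge1$, and
\[
\Lambda_\Pi=(N-1)\frac{Q-1}{Q+1}+\Bigl(1-\frac1Q\Bigr)^2\longrightarrow N\qquad(T\to\infty).\qedhere
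\]
\end{proof}

\section{Flows with a running cost}\label{sec run}

We now assume (R$_\ep$). The unperturbed problem is then exponentially stable, and a small $\ep$ no longer restricts the horizon.

\begin{theo}\label{thm run}
Suppose that (H1), (H2) and (R$_\ep$) hold, and that $\ep^2<\frac12+e^{-T}$. Then (\ref{flow}) has a unique equilibrium solution for all data. In particular, this holds for every $T$ when $\ep\le1/\sqrt2$.
\end{theo}

\begin{proof}
For $h\in L^2_\mathbb{F}$, consider the classical system
\[
dX_t=(b_t+h_t-y_t)\,dt+\sigma_t\,dW_t,\quad X_0=x,\qquad y_t=\E_t\Bigl[X_T+\int^T_tX_s\,ds\Bigr].
\]
The substitution $v=y-X$ decouples it into the BSDE $dv_t=(v_t-b_t-h_t)\,dt+z_t\,dW_t$, $v_T=0$, and a linear SDE for $X$. Hence it has a unique solution. Put $\Psi(h):=y-\cY[X]$. The fixed points of $\Psi$ correspond bijectively to the equilibrium solutions.

Take two inputs, and denote differences by a hat. Let
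\[
V(t):=e^t\bigl(4\langle\hat X_t,\hat y_t\rangle-2\|\hat X_t\|^2\bigr).
\]
Then $V(0)=0$ and $V(T)=2e^T\|\hat X_T\|^2$. We have $d\hat X_t=(\hat h_t-\hat y_t)\,dt$, and $\hat y_t+\int^t_0\hat X_s\,ds$ is a martingale. The product rule gives
\[
e^{-t}V'(t)=\|\hat h_t\|^2-2\|\hat X_t\|^2-\|\hat h_t-2\hat y_t+2\hat X_t\|^2.
\]
Therefore
\begin{equation}\label{energy}
2e^T\|\hat X_T\|^2+2\int^T_0e^t\|\hat X_t\|^2dt\le\int^T_0e^t\|\hat h_t\|^2dt.
\end{equation}
Put $a(t):=\|\hat X_T\|+\int^T_t\|\hat X_s\|\,ds$. By (R$_\ep$), $\|\hat\Psi_t\|\le\ep a(t)$. Moreover,
\[
(e^ta^2)'=e^t\bigl(a^2-2a\|\hat X_t\|\bigr)\ge e^t\bigl(\tfrac12a^2-2\|\hat X_t\|^2\bigr).
\]
Integrating and using (\ref{energy}), we obtain
\[
a(0)^2+\frac12\int^T_0e^ta^2\,dt\le\int^T_0e^t\|\hat h_t\|^2dt.
\]
Since $a$ is non-increasing, $a(0)^2\ge e^{-T}\int^T_0e^ta^2\,dt$. Thus
\[
\int^T_0e^t\|\hat\Psi_t\|^2dt\le\frac{\ep^2}{\frac12+e^{-T}}\int^T_0e^t\|\hat h_t\|^2dt,
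\]
and $\Psi$ is a contraction for an equivalent norm on $L^2_\mathbb{F}$.
\end{proof}

The constant $1/\sqrt2$ cannot be improved. The example is a decaying spiral whose direction of rotation is reversed at random times, as in the telegraph process of Kac~\cite{Kac}.

\begin{theo}\label{thm run sharp}
Let $n\ge2$ and $1/\sqrt2<\ep\le1$. For every sufficiently large $T$, each of the following holds for some symmetric linear coefficients satisfying (H1), (H2) and (R$_\ep$).
\begin{enumerate}
\item For $x=0$, $\sigma=0$ and some $b\in L^2_\mathbb{F}$, the flow (\ref{flow}) has no equilibrium solution.
\item For zero data, the flow has infinitely many equilibrium solutions.
\end{enumerate}
\end{theo}

\begin{proof}
Let $T\ge2$. In this proof, $C$ and the constants implicit in $O(\cdot)$ are absolute.

\emph{Step 1: the parameters.}
For $\gamma\in[1/20,1]$, put
\[
p:=\min\{3\gamma,1/\gamma\},\qquad q:=\sqrt{(1-3\gamma^2)_+},\qquad D:=\sqrt{(p-\gamma)^2+4q^2}.
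\]
Then
\begin{equation}\label{curve}
\gamma p+q^2=1,\qquad q(p-3\gamma)=0,\qquad D\le2,\qquad\gamma D\le1/\sqrt2.
\end{equation}
Indeed, if $3\gamma^2\le1$, then $D^2=4-8\gamma^2$ and $\gamma^2D^2=\frac12-8(\gamma^2-\frac14)^2$. Otherwise $\gamma D=1-\gamma^2\le2/3$.

The curve $(\gamma,p,q)$ has finite length, since its coordinates are continuous and piecewise monotone. Traverse it at constant speed during $[0,T]$, from $\gamma_0=1/20$ to $(\gamma_T,p_T,q_T)=(1,1,0)$. The resulting functions $\gamma_t,p_t,q_t$ are $C/T$-Lipschitz. Let $D_t$ be the corresponding value of $D$, and put
\[
r_t:=\exp\Bigl(-\int^t_0\gamma_s\,ds\Bigr),\qquad A_t:=r_T+\int^T_tr_s\,ds.
\]
From $r_t=r_T+\int^T_t\gamma_sr_s\,ds$ and $(r/\gamma)'=-r(1+\gamma'/\gamma^2)$, we obtain
\begin{equation}\label{A bounds}
r_t\le A_t\le20r_t,\qquad r_t/\gamma_t\le(1+C/T)A_t.
\end{equation}

\emph{Step 2: the random spiral.}
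Take a grid $s_j=j\delta$, $0\le j\le J$, with $s_J=T$ and $\delta\le1/T$. Define signs $\kappa_j$ as follows. Put $\kappa_0:=1$. Let $\kappa_{j+1}:=-\kappa_j$ on an event of probability $\delta\gamma_{s_j}$ determined by $W_{s_{j+1}}-W_{s_j}$, and let $\kappa_{j+1}:=\kappa_j$ otherwise. Then
\[
\E_{s_j}[\kappa_{j+1}]=(1-2\delta\gamma_{s_j})\kappa_j.
\]
Let $\beta$ be the continuous process with $\beta_0=1$ that is affine on $[s_j,s_j+\delta^2]$ and equal to $\kappa_j$ on $[s_j+\delta^2,s_{j+1}]$. Its path up to time $s_{j+1}$ is $\cF_{s_j}$-measurable. Put
\[
U_t:=r_t\exp\Bigl(i\int^t_0q_s\beta_s\,ds\Bigr),\qquad V_t:=\E_t\Bigl[U_T+\int^T_tU_s\,ds\Bigr].
\]
We compare $V_{s_j}$ with $P_j:=U_{s_j}(p_{s_j}+iq_{s_j}\kappa_j)$. With $\gamma,p,q$ evaluated at $s_j$, we have
\begin{align*}
\E_{s_j}[P_{j+1}]&=U_{s_j}\bigl(1+\delta(-\gamma+iq\kappa_j)\bigr)\bigl(p+iq\kappa_j(1-2\delta\gamma)\bigr)+O(\delta r_{s_j}/T)\\
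&=P_j+\delta U_{s_j}\bigl(-\gamma p-q^2+iq\kappa_j(p-3\gamma)\bigr)+O(\delta r_{s_j}/T)\\
&=P_j-\int^{s_{j+1}}_{s_j}U_s\,ds+O(\delta r_{s_j}/T),
\end{align*}
where the last line uses (\ref{curve}). Since $P_J=U_T$ and $\sum_{l\ge j}\delta r_{s_l}\le Cr_{s_j}$, summation gives $V_{s_j}=P_j+O(r_{s_j}/T)$. For $t\in[s_j,s_{j+1}]$, it follows that
\[
V_t=\E_t[V_{s_{j+1}}]+O(\delta r_t)=U_t\bigl(p_t+iq_t\E_t[\kappa_{j+1}]\bigr)+O(r_t/T).
\]
Now $U'_t=(-\gamma_t+iq_t\beta_t)U_t$ and $|\beta_t+\E_t[\kappa_{j+1}]|\le2$. Hence
\begin{equation}\label{residual}
|U'_t+V_t|\le r_t(D_t+C/T).
\end{equation}

\emph{Step 3: the initial condition.}
Put
\[
X_t:=U_t-(1-t)_+^2,\qquad R_t:=-\frac{1}{A_{t\vee1}}\Bigl(X'_t+X_T+\int^T_tX_s\,ds\Bigr).
\]
Then $X_0=0$, and $X=U$ on $[1,T]$. Fix $\ep'\in(1/\sqrt2,\ep)$. We claim that, for large $T$,
\begin{equation}\label{R bound}
|\E_t[R_t]|\le\ep'\quad\text{a.s., for every }t\in[0,T].
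\end{equation}
For $t\ge1$, the left hand side is at most $1/\sqrt2+C/T$ by (\ref{curve})--(\ref{residual}). For $t\le1$,
\[
A_1|\E_t[R_t]|=\bigl|U'_t+V_t+2(1-t)-\tfrac13(1-t)^3\bigr|\le4+C/T,
\]
while (\ref{A bounds}) gives $\liminf_{T\to\infty}A_1\ge20e^{-1/20}>19$. This proves the claim. We fix such a $T$ from now on.

\emph{Step 4: the coefficients.}
The paths of $R$ are Lipschitz with a deterministic constant $L$. Choose $\theta>0$ with $L\theta\le\ep-\ep'$. Take a finite, non-negative, Lipschitz partition of unity $(\phi_l)$ on $[0,T]$, and points $u_l\in[0,T]$ such that $\phi_l$ is supported in $[u_l-\theta,u_l]$. Put
\[
\nu_t:=\sum_l\phi_l(t)\bigl(R_t-R_{u_l}+\E_{u_l}[R_{u_l}]\bigr).
\]
Then $\nu$ is uniformly Lipschitz in $t$, and $|\nu_t|\le\ep$ by (\ref{R bound}). Since $t\le u_l$ whenever $\phi_l(t)\ne0$, we also have $\E_t[\nu_t]=\E_t[R_t]$.

Choose $\nu$ as a Borel function of $t$ and the Brownian path, so that these bounds hold for every path. Let $\nu_{t,s}$ be the version of $\E_s[\nu_t]$ obtained by integrating out the Brownian increments after time $s$. It is progressively measurable in $s$, bounded by $\ep$, and uniformly Lipschitz in $t$. Define
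\[
F(t,s,z):=z+\mathbf{1}_{\{s\ge1\}}\,\nu_{t,s}\frac{U_s}{r_s}\,\bar z,\qquad G(t,z):=z+\nu_t\frac{U_T}{r_T}\,\bar z.
\]
These coefficients are symmetric linear and satisfy (H1), (H2) and (R$_\ep$). Since $U_s\overline{X_s}=r_s^2$ for $s\ge1$,
\[
\cY_t[X]=\E_t\Bigl[X_T+\int^T_tX_s\,ds\Bigr]+A_{t\vee1}\E_t[\nu_t]=-X'_t.
\]
Thus every real multiple of $X$ is an equilibrium solution with zero data. This proves (ii).

\emph{Step 5: non-existence.}
For $\lambda\in[0,1]$, replace $\nu$ by $\lambda\nu$, and denote the resulting diagonal (\ref{diag}) by $\cY^\lambda$. Define a bounded operator on $L^2_\mathbb{F}$ by
\[
\mathcal{L}_\lambda v:=v+\cY^\lambda\Bigl[\int^\cdot_0v_s\,ds\Bigr].
\]
It is affine in $\lambda$. For $x=0$ and $\sigma=0$, the flow is equivalent to $\mathcal{L}_\lambda v=b$, with $v=X'$.

The operator $\mathcal{L}_0$ is invertible by Theorem~\ref{thm run}, and $\mathcal{L}_1$ is not. Let $\lambda_0>0$ be the least parameter at which invertibility fails. Suppose that $\mathcal{L}_{\lambda_0}$ were surjective. Its adjoint would then be bounded below, so the operators $\mathcal{L}_\lambda^{-1}$ would remain bounded as $\lambda\uparrow\lambda_0$. A Neumann series would make $\mathcal{L}_{\lambda_0}$ invertible, which is a contradiction. Any $b$ outside the range of $\mathcal{L}_{\lambda_0}$ proves (i).
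\end{proof}

\section{Concluding remarks and future problems}\label{sec remarks}

All our examples satisfy the assumptions of \cite{Ham}. They show that Theorem 2.5 and Proposition 3.2 of that paper do not extend to arbitrary horizons merely because each of the costs is uniformly convex. We close with two questions that remain open.

The first concerns the borderline behavior. We have not decided the cases $T=T_*(\ep)$ and $\ep^2\Lambda_\Pi=1$. Under (R$_\ep$) with $\ep>1/\sqrt2$ and $n\ge2$, we have shown that the critical horizon is finite and at least $-\log(\ep^2-\frac12)$, but we do not know its value.

The second concerns other classes of coefficients. Our thresholds are worst-case statements over random coefficients in dimension $n\ge2$, and the examples depend on $T$. Remark~\ref{rem noise} shows that subclasses can behave better. In the other direction, the flows of \cite{Ham} allow the volatility to depend on $Y^s_s$, and the generator to depend on $X_t$, $\E_t[X_s]$ and $Z^t_s$. The explicit formula (\ref{multiplier}) then no longer describes the problem, and it would be interesting to find the corresponding sharp constants.

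\begin{thebibliography}{99}

\bibitem{Eis} T. Eisele, Nonexistence and nonuniqueness of open-loop equilibria in linear-quadratic differential games, \emph{J. Optim. Theory Appl.} 37 (1982).

\bibitem{FKR} E. R. Fernholz, I. Karatzas and J. Ruf, Volatility and arbitrage, \emph{Ann. Appl. Probab.} 28 (2018).

\bibitem{Ham} Y. Hamaguchi, Small-time solvability of a flow of forward-backward stochastic differential equations, \emph{Appl. Math. Optim.} 84 (2021); arXiv:1902.11178.

\bibitem{HiP} D. Hinrichsen and A. J. Pritchard, Stability radii of systems with stochastic uncertainty and their optimization by output feedback, \emph{SIAM J. Control Optim.} 34 (1996).

\bibitem{HJZ12} Y. Hu, H. Jin and X. Y. Zhou, Time-inconsistent stochastic linear-quadratic control, \emph{SIAM J. Control Optim.} 50 (2012).

\bibitem{HJZ17} Y. Hu, H. Jin and X. Y. Zhou, Time-inconsistent stochastic linear-quadratic control: characterization and uniqueness of equilibrium, \emph{SIAM J. Control Optim.} 55 (2017); arXiv:1504.01152.

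\bibitem{HP} Y. Hu and S. Peng, Solution of forward-backward stochastic differential equations, \emph{Probab. Theory Related Fields} 103 (1995).

\bibitem{Kac} M. Kac, A stochastic model related to the telegrapher's equation, \emph{Rocky Mountain J. Math.} 4 (1974).

\bibitem{KS} R. V. Kohn and S. Serfaty, A deterministic-control-based approach to motion by curvature, \emph{Comm. Pure Appl. Math.} 59 (2006).

\bibitem{LR} M. Larsson and J. Ruf, Relative arbitrage: sharp time horizons and motion by curvature, \emph{Math. Finance} 31 (2021).

\bibitem{LWY} W. Li, H. Wang and J. Yong, Solvability of coupled forward-backward Volterra integral equations, arXiv:2412.04268.

\bibitem{NZK} Y.-H. Ni, J.-F. Zhang and M. Krstic, Time-inconsistent mean-field stochastic LQ problem: open-loop time-consistent control, arXiv:1607.06588.

\bibitem{PW} S. Peng and Z. Wu, Fully coupled forward-backward stochastic differential equations and applications to optimal control, \emph{SIAM J. Control Optim.} 37 (1999).

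\bibitem{WY} H. Wang and J. Yong, Time-inconsistent stochastic optimal control problems and backward stochastic Volterra integral equations, arXiv:1911.04995.

\bibitem{HJB1} \emph{Global well-posedness of fully nonlinear equilibrium HJB equations}, preprint, arXiv:2612.24784.

\bibitem{HJB2} \emph{Well-posedness of degenerate equilibrium Hamilton--Jacobi--Bellman equations}, preprint, arXiv:2612.35173.

\bibitem{Inf} \emph{Infinite-horizon time-inconsistent stochastic linear-quadratic optimal control problems}, preprint, arXiv:2612.38251.

\end{thebibliography}

\end{document}
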